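\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Speed of Convergence of Bayes Mixtures:\\
Square-Root and Fourth-Root Laws\\ for Nonbinary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes mixture that gives weight $e^{-d}$ to the true source has total
relative entropy at most $d$, whatever the alphabet. This gives no rate for
any particular prediction. We determine, up to constant factors and for all
$d\ge1$, the worst-case expected relative entropy of the prediction made
after $n$ symbols. It does depend on the alphabet. For memoryless sources
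over $N$ symbols it is $d\min\{1,\sqrt N/n\}$, for all $n$ and $N$. For a
fixed ergodic finite-state source with positive probabilities and $k$ free
parameters it is asymptotically $(d+d^{3/4}k^{1/4})/n$. For a power law with
exponent $\alpha$ on a countable alphabet it is $d\,n^{1/(2\alpha)-1}$, and
on a continuous alphabet there is no uniform rate. The upper bounds assume
nothing about the weights of the other sources. For memoryless sources, the
squared distance and the error probability converge at rates free of the
alphabet, while general losses do not.
\end{abstract}

\section{Introduction}\label{secInt}

Suppose a sequence is drawn from an unknown source $\mu$ in a known
countable class $M$, and is predicted with a weighted average $\xi$ of the
members of $M$. Hutter \cite{Hut01}, extending Solomonoff \cite{Sol78},
showed that this works over every finite alphabet. Let $\mu$ have weight at
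least $e^{-d}$, and let $h_n$ be the expected relative entropy between the
true and the predicted distribution after $n$ symbols. Then
$\sum_n h_n\le d$. Convergence of $\xi$ to $\mu$ and bounds on the total
number of errors follow. Neither the alphabet size $N$ nor the rest of the
class enters these bounds, and \cite{Hut01} proposes to reach infinite
alphabets by letting $N$ grow.

A finite sum does not say when its terms become small. Someone who has seen
$n$ symbols and must act now needs a bound on $h_n$ itself. For arbitrary
classes there is none better than $d$: take two deterministic sequences that
first differ at position $n+1$. That example needs a source with a clock.
For sources without one it is natural to expect $h_n=O(d/n)$. A bound of
this order for the Hellinger distance in memoryless classes is announced in
\cite{Hut07}. Gr\"unwald and Kot{\l}owski \cite{GK11} pose the general
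problem of turning cumulative bounds into bounds for a single step.

We show that $O(d/n)$ cannot hold with a constant free of the alphabet, and
we find what replaces it. The main results are matching upper and lower
bounds on the largest possible $h_n$:
\begin{itemize}
\item $d\min\{1,\sqrt N/n\}$ for memoryless sources, at every sample size
(Section~\ref{secConv});
\item $(d+d^{3/4}k^{1/4})/n$ as $n\to\infty$, for a fixed memoryless, Markov
or finite-state source with $k$ parameters (Section~\ref{secAsy});
\item $d\,n^{1/(2\alpha)-1}$ for power laws on an infinite alphabet
(Section~\ref{secOut}).
\end{itemize}
Consequences for errors and losses are drawn in Section~\ref{secErr}.

Known ways of obtaining $d/n$ with no dependence on dimension change the
predictor. They average it over sample sizes \cite{Bar87,HZC23} or, for
Hellinger and squared risks, temper the likelihood \cite{Zha06,LB06}. The
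standard analysis of the unmodified posterior uses tests \cite{Sch65,GGV00},
and without some such condition the posterior can be inconsistent
\cite{BSW99}. A different weakness of Bayesian averaging, its dependence on
the confidence level, is shown in \cite{CLMQZ26}.

The scale $\sqrt N$ is familiar from identity testing \cite{Pan08,DKW18},
and such tests offer a route to Hellinger bounds through Schwartz's
argument. We use the same collision statistic in a different way, together
with the device of repeating an observation, known from sample amplification
\cite{AGSV20}. This controls the relative entropy itself, linearly in $d$
and without logarithms. The exponent $1/4$ also occurs for the Gaussian
perimeter of convex sets \cite{Bal93,Naz03}. Our lower bound for it is akin
to Nazarov's random polytope and uses the soft covering argument of
\cite{HV93}. To our knowledge none of the three rates above was known.

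\section{Setup}\label{secSetup}

\subsection{Sources and Mixtures}

The alphabet $\A$ has $N\ge2$ symbols, except where we allow it to be
infinite. We write $x_{1:n}=x_1\dots x_n$. Fix a finite state set $Q$, an
initial state $q_1$ and an update rule $q_{i+1}=\tau(q_i,x_i)$. A
\emph{finite-state source} $\nu$ emits $x$ in state $q$ with probability
$\nu(x|q)$. It has $k=|Q|(N-1)$ free parameters. It is \emph{memoryless} if
$|Q|=1$, and Markov of order $r$ if the state is the last $r$ symbols.

Let $M$ be a finite or countable class of such sources, with weights
$w_\nu>0$ summing to one. The mixture and its predictions are
\[
 \xi(x_{1:n})=\sum_{\nu\in M}w_\nu\,\nu(x_{1:n}),\qquad
 \xi(x|x_{1:n})=\frac{\xi(x_{1:n}x)}{\xi(x_{1:n})}.
\]
The data come from a source $\mu\in M$ with $w_\mu\ge e^{-d}$, and $\E$
denotes expectation under $\mu$. The likelihood ratio
$L_n=\xi(x_{1:n})/\mu(x_{1:n})$ satisfies
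\begin{equation}\label{dom}
 L_n\ge e^{-d},\qquad \E L_n\le1 .
\end{equation}

\subsection{Relative Entropy of a Single Prediction}

The total relative entropy $H_n=-\E\ln L_n$ lies in $[0,d]$ by (\ref{dom}).
Our subject is its increment
\[
 h_n:=\E\,\KL\big(\mu(\cdot|x_{1:n})\,\|\,\xi(\cdot|x_{1:n})\big)
 =H_{n+1}-H_n .
\]
Let $h_n^*(\mu,d)$ be the supremum of $h_n$ over all classes with the given
state machine and all weights with $w_\mu\ge e^{-d}$. It is the best
guarantee that follows from the weight of the true source alone.

We write $c$ for positive constants, which are absolute unless stated
otherwise. The function $\psi(z)=z-1-\ln z$ is convex and nonnegative. On
$(0,1]$ it is decreasing and at least $(1-z)^2/2$.

\section{Convergence at Every Step}\label{secConv}

In this section all sources are memoryless and $n\ge1$.

\subsection{Upper Bound}

We compare the arrival of a fresh symbol with the repetition of an old one.
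On average, a repetition cannot lower the likelihood ratio by much. Once
chance repetitions are common, the two operations are hard to tell apart.

For a finitely supported vector $t$ of counts on the support of $\mu$, put
\[
 F(t):=\ln\sum_\nu w_\nu\prod_x\Big(\frac{\nu(x)}{\mu(x)}\Big)^{t(x)},
 \qquad 0^0:=1 .
\]
Let $e_x$ be the unit vector at $x$ and $T_n=e_{x_1}+\dots+e_{x_n}$. Then
$F(T_n)=\ln L_n$, $F\ge-d$ and $F(0)=0$. The following lemma, and
(\ref{dup}) and (\ref{var}) below, also hold for countable alphabets.

\begin{lemma}\label{lemF}
(a) If $\E Z=1$, then for every $m$
\[
 |\E[F(T_m)Z]-\E F(T_m)|\le(1+d/2)\sqrt{\Var Z}.
\]
(b) For every $t$ there is a real function $s$ on the support of $t$ with
\[
 F(t')\ge F(t)+\sum_x\big(t'(x)-t(x)\big)s(x)
\]
for all count vectors $t'$ whose support lies in that of $t$.
\end{lemma}

\begin{proof}
(a) Write $F=\min\{F,0\}+F^+$. The first term is within $d/2$ of $-d/2$. The
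second satisfies $\E(F^+)^2\le\E e^F\le1$. Hence $\|F+d/2\|_2\le1+d/2$, and
Cauchy--Schwarz gives the claim.

(b) Let $s(x)$ be the mean of $\ln(\nu(x)/\mu(x))$ under the posterior given
$t$. It is finite, because $z|\ln z|$ is bounded on bounded intervals. Drop
from $F(t')$ the sources of posterior weight zero. This shows that
$e^{F(t')-F(t)}$ is at least the posterior mean of
$\prod_x(\nu(x)/\mu(x))^{t'(x)-t(x)}$. Now apply Jensen's inequality.
\end{proof}

For a function $g:\A\to[0,1]$ define the collision statistic
\[
 Z_g:=\frac1{n(n+1)}\sum_{\substack{i,j\le n+1\\ i\ne j}}
 g(x_i)\,\frac{\one[x_i=x_j]}{\mu(x_i)} .
\]
Multiply any one summand by $F(T_{n+1})$ and integrate over $x_j$. This
replaces $x_j$ by a copy of $x_i$. By symmetry,
\begin{equation}\label{dup}
 \E[F(T_{n+1})Z_g]=\frac1n\sum_{i=1}^n\E\big[g(x_i)F(T_n+e_{x_i})\big].
\end{equation}
Each summand of $Z_g$ has conditional mean $g(x_i)$ given $x_i$, and second
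moment at most $\sum_xg(x)^2$. Summands with disjoint index pairs are
independent, and those sharing one index have covariance $\Var g(x_1)$. So
\begin{equation}\label{var}
 \E Z_g=\E g(x_1),\qquad
 \Var Z_g\le\frac4n\Var g(x_1)+\frac2{n^2}\sum_xg(x)^2 .
\end{equation}

Apply Lemma~\ref{lemF}(b) at $t=T_n$, first with $t'=T_n+e_{x_i}$ and then
with $t'=0$:
\[
 \sum_{i=1}^n\big[F(T_n+e_{x_i})-F(T_n)\big]\ge\sum_{i=1}^ns(x_i)\ge F(T_n).
\]
With $g\equiv1$, identity (\ref{dup}) turns this into
$\E[F(T_{n+1})Z_1]\ge-H_n-H_n/n$. By Lemma~\ref{lemF}(a) and (\ref{var}),
the same expectation is at most $-H_{n+1}+(1+d/2)\sqrt{2N}/n$. Therefore,
for every $d\ge0$,
\begin{equation}\label{upper}
 h_n\le\frac{d+(1+d/2)\sqrt{2N}}{n}.
\end{equation}

\subsection{Lower Bound}

For a set $S$ of symbols with $\mu(S)<1$, let $\nu_S$ be $\mu$ conditioned
on avoiding $S$. This source gains steadily on $\mu$ until a symbol of $S$
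refutes it. We take just so many of these sources that often exactly one is
left at time $n$.

\begin{lemma}\label{lemLow}
Let $B$ be a nonempty finite set of symbols with $0<\mu(x)\le1/(2n)$ for
$x\in B$. Put $v=n\mu(B)$. If $\mu$ is uniform and $B=\A$, one may take
$v=n^2/N$ instead. Let
\[
 \eta:=\frac{\mu(B)}{480\max\{1,\sqrt v\}} .
\]
There are a finite mixture $\sigma$ of sources $\nu_S$ and a set
$S^*=S^*(x_{1:n})$ with $\E\mu(S^*)\ge\eta$ and the following property. For
all $w,b>0$, the mixture $\xi\propto w\mu+b\sigma$ satisfies
\[
 \xi(x|x_{1:n})\le p\,\mu(x)\quad\text{for }x\in S^*,
 \qquad p:=\frac{3w}{3w+b}.
\]
In particular $h_n\ge\psi(p)\,\eta$.
\end{lemma}

\begin{proof}
Let $D$ be the number of distinct symbols of $B$ in $x_{1:n}$. The $i$th
increment of its Doob martingale is
\[
 \one[x_i\in B\setminus\{x_1,\dots,x_{i-1}\}]\,(1-\mu(x_i))^{n-i}
\]
minus its conditional mean. It is bounded by one and has conditional
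variance at most $\mu(B)$. In the uniform case the conditional variance is
also at most the probability of a repetition, which is below $n/N$. Put
$a=1/(12\max\{1,\sqrt v\})$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
 \E e^{-2a(D-\E D)}\le e^{4a^2v}\le e^{1/36}.
\]
Let $\kappa=1/\E e^{-aD}$ and $\lambda=\kappa e^{-aD}$. Then $\E\lambda=1$,
and $\E\lambda^2\le e^{1/36}$ by Jensen's inequality. By Chebyshev's
inequality, $\lambda\in[\frac12,\frac32]$ with probability at least $7/8$.
On this interval $\lambda e^{-\lambda}\ge0.3$.

Independently of the data, draw a Poisson number, with mean $\kappa$, of
independent subsets of $B$. Each subset contains each symbol independently
with probability $1-e^{-a}$. Put
\[
 V:=\sum_S(1-\mu(S))^n,\qquad
 \sigma:=\frac1V\sum_S(1-\mu(S))^n\,\nu_S .
\]
The sums run over the drawn sets with $\mu(S)<1$, and $\sigma:=\mu$ if there
are none. Say that $S$ \emph{survives} if it contains none of
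$x_1,\dots,x_n$. Then $V$ is the expected number of survivors given the
sets, so $V$ has mean $\E\lambda=1$. Every survivor contributes exactly
$1/V$ to $\sigma(x_{1:n})/\mu(x_{1:n})$, and the other sets contribute
nothing.

If there is exactly one survivor and $V\le3$, let $S^*$ be that survivor.
Otherwise let $S^*=\emptyset$. In the first case the component $w\mu$ has
posterior weight $w/(w+b/V)\le p$, and the only other remaining component
excludes $S^*$. This proves the bound on $\xi$.

Now condition on the data. Survivors and non-survivors form independent
Poisson processes. There is exactly one survivor with probability
$\lambda e^{-\lambda}$. Its expected mass is then $(1-e^{-a})u$, where $u$
is the $\mu$-mass of the unseen part of $B$. It contributes at most $1$ to
$V$. The contribution of the non-survivors has mean at most $1$, so it is at
most $2$ with probability at least $\frac12$. Finally $u\le\mu(B)$, and
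$\E u\ge\mu(B)/2$ because each symbol of $B$ is unseen with probability at
least $\frac12$. Averaging over sets and data,
\[
 \E\mu(S^*)\ge\tfrac12(1-e^{-a})\,\E[\lambda e^{-\lambda}u]
 \ge\tfrac12\cdot\tfrac a2\cdot0.3\cdot\big(\tfrac12-\tfrac18\big)\mu(B)
 \ge\frac{a\mu(B)}{40}=\eta .
\]
Fix a realization of the sets for which this bound holds. The last claim
follows from $\KL(\mu\|\rho)=\sum_x\mu(x)\psi(\rho(x)/\mu(x))$, valid for
distributions $\rho$ on the support of $\mu$.
\end{proof}

\subsection{The Square-Root Law}

\begin{theorem}[Convergence at every step]\label{thSqrt}
For memoryless sources and all $N\ge2$, $n\ge1$ and $d\ge1$,
\[
 c\,d\min\Big\{1,\frac{\sqrt N}{n}\Big\}\;\le\;\sup_\mu h_n^*(\mu,d)
 \;\le\;3d\min\Big\{1,\frac{\sqrt N}{n}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from (\ref{upper}) and $h_n\le d$. For the lower
bound use Lemma~\ref{lemLow} with $w=e^{-d}$ and $b=1-w$. Then
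$p=3/(2+e^d)<0.65$ and $\psi(p)\ge cd$.

If $N\ge2n$, take $\mu$ uniform, $B=\A$ and $v=n^2/N$. If $N<2n$, let $B$
consist of $N-1$ symbols of probability $1/(2n)$ each, and give the
remaining mass to the last symbol, so that $v=(N-1)/2$. In both cases
$\eta\ge c\min\{1,\sqrt N/n\}$.
\end{proof}

A constant fraction of the whole budget $d$ can thus be spent at any one
prescribed step up to $\sqrt N$. Well beyond that time every mixture
predicts well at every step, although estimating an arbitrary distribution
takes order $N$ samples. The theorem also quantifies the remark in
\cite{Hut01} that nonbinary prediction does not reduce to binary prediction.
If the symbols are blocks of $m$ bits, the delay can be of order $2^{m/2}$
blocks.

\section{Asymptotic Convergence}\label{secAsy}

\subsection{The Fourth-Root Law}

The examples of Lemma~\ref{lemLow} rely on symbols that have not yet been
seen. For a fixed source and large $n$ there are none. One might expect the
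dimension then to drop out, or else to enter linearly as in the classical
risk $k/(2n)$ of parameter estimation. Neither is the case.

\begin{theorem}[Asymptotic convergence]\label{thFourth}
Let $\mu$ be a finite-state source with $k$ free parameters. Assume that all
$\mu(x|q)$ are positive and that the state chain is irreducible and
aperiodic. Then for every $d\ge1$ the limit
\[
 G(d,k)=\lim_{n\to\infty}n\,h_n^*(\mu,d)
\]
exists, depends only on $d$ and $k$, and satisfies
\[
 c\,\big(d+d^{3/4}k^{1/4}\big)\;\le\;G(d,k)\;\le\;d+d^{3/4}k^{1/4}.
\]
\end{theorem}

For Markov sources of order $r$ and fixed $d$, the constant in front of
$1/n$ is therefore of order $N^{(r+1)/4}$. The rate $O(d/n)$ holds uniformly
over weights exactly when $k=O(d)$.

We prove the theorem in three steps. The first identifies $G$ as the value
of a Gaussian problem, and the other two bound this value.

\subsection{Reduction to a Gaussian Problem}

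Let $W$ be a measure on $\mathbb R^k$ of total mass at most one, with
$W(\{0\})\ge e^{-d}$. Let $Y$ be standard normal, and define
\begin{gather*}
 L(y)=\int e^{\ip uy-|u|^2/2}\,W(du),\qquad
 m(y)=\frac1{L(y)}\int u\,e^{\ip uy-|u|^2/2}\,W(du),\\
 J(W)=\tfrac12\,\E|m(Y)|^2 .
\end{gather*}
For $d>0$ we define $G(d,k):=\sup_WJ(W)$, and show that this is the limit in
the theorem. Constants in this subsection may depend on $\mu$ and $d$.

Let $\pi$ be the stationary distribution of the states. Write each source as
$\nu(x|q)=\mu(x|q)(1+u_{qx}/\sqrt n)$. The vector $u$ lies in the
$k$-dimensional space given by $\sum_x\mu(x|q)u_{qx}=0$ for all $q$. Give
this space the inner product
$\ip u{u'}=\sum_{q,x}\pi(q)\mu(x|q)u_{qx}u'_{qx}$. The weights of a class
become a measure $W_n$ on it. We allow the class to change with $n$, and
claim that along any subsequence
\begin{equation}\label{limit}
 W_n\to W\text{ vaguely}\quad\Longrightarrow\quad n\,h_n\to J(W).
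\end{equation}

Let $t_{qx}$ count the emissions of $x$ in state $q$ up to time $n$, let
$t_q=\sum_xt_{qx}$, and put
\[
 (Y_n)_{qx}=\frac{t_{qx}-t_q\mu(x|q)}{\sqrt n\,\pi(q)\mu(x|q)} .
\]
By the ergodic theorem, $t_{qx}/n\to\pi(q)\mu(x|q)$. By the martingale
central limit theorem, $Y_n$ converges in law to $Y$. The current state
$q_{n+1}$ converges jointly to an independent state $q\sim\pi$, since
omitting the last $\lceil\ln n\rceil$ symbols changes $Y_n$ by $o(1)$. By
Skorokhod's theorem we may treat these limits as almost sure.

The log-likelihood ratio $f_n(u)=\sum_{q,x}t_{qx}\ln(1+u_{qx}/\sqrt n)$
converges to $\ip uY-|u|^2/2$ uniformly on compact sets. Let $\Omega_n$ be
the event that $t_{qx}\ge n\pi(q)\mu(x|q)/2$ for all $q,x$ and that
$|Y_n|\le\varepsilon\sqrt n$. For each fixed $\varepsilon>0$ its complement
has exponentially small probability. We have $\ln(1+z)\le z-cz^2$ on the
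bounded range of $z=\nu(x|q)/\mu(x|q)-1$. So on $\Omega_n$, with $c$
independent of $\varepsilon$,
\begin{equation}\label{envelope}
 f_n(u)\le\ip u{Y_n}-c|u|^2 .
\end{equation}
This envelope makes the tails of $\int e^{f_n}dW_n$ and $\int ue^{f_n}dW_n$
uniformly negligible, and the first integral is at least $e^{-d}$. Hence the
posterior mean $m_n$ of $u$ converges to $m(Y)$. The prediction in state $q$
is $\mu(x|q)(1+(m_n)_{qx}/\sqrt n)$. Thus $n$ times its relative entropy
converges to $\frac12\sum_x\mu(x|q)m(Y)_{qx}^2$, which has mean $J(W)$.

It remains to check uniform integrability. By concavity, $f_n(m_n)$ is at
least the posterior mean of $f_n$. That mean equals $\ln L_n$ plus the
relative entropy of the posterior from the prior, so it is at least $-d$. By
(\ref{envelope}), $|m_n|=O(1+|Y_n|)$ on $\Omega_n$. For small $\varepsilon$
and large $n$, all predicted probabilities on $\Omega_n$ are then at least
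half the true ones. So $n$ times the relative entropy is $O(1+|Y_n|^2)$
there, and the fourth moments of $Y_n$ are bounded. Outside $\Omega_n$ the
relative entropy is at most $\ln(L_n/w_\mu)=O(n)$, which is negligible. This
proves (\ref{limit}).

Every sequence $W_n$ has a vaguely convergent subsequence, whose limit has
mass at least $e^{-d}$ at $0$. Conversely, every admissible $W$ is a vague
limit of rescaled finite classes. To see this, discretize $W$ on slowly
growing balls, keep the atom at $0$, and give the leftover weight to a fixed
source other than $\mu$. Hence $n\,h_n^*(\mu,d)\to G(d,k)$.

\subsection{Upper Bound for the Gaussian Problem}

Given $Y$, draw $U$ from the posterior $e^{\ip uY-|u|^2/2}W(du)/L(Y)$. Its
density with respect to $W$ is at most $e^{d-|u|^2/4}$ for $|u|\ge4|Y|$. So
$\E[|U|^2\mid Y]$ grows at most quadratically in $Y$, which justifies the
integration by parts below. Put
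\[
 b=\E[Y\mid U],\qquad \alpha=\E|U-b|^2,\qquad \beta=\E|b|^2 .
\]

The law of $(U,Y)$ has density $1/L(y)\le e^d$ with respect to
$W(du)\,\mathcal N(u,I)(dy)$. As $W$ has mass at most one, the chain rule
gives
\[
 \E\,\KL\big(\mathrm{law}(Y\mid U)\,\|\,\mathcal N(U,I)\big)\le d .
\]
The Gaussian maximizes entropy for given variance. Hence a law with mean $b$
and total variance $kv$ has relative entropy at least
$\frac12|b-u|^2+\frac k2\psi(v)$ from $\mathcal N(u,I)$. For the law of $Y$
given $U$, the mean of $v$ is $1-\beta/k$. Convexity of $\psi$ now yields
\begin{equation}\label{budget}
 \frac\alpha2+\frac{\beta^2}{4k}\le d .
\end{equation}

Next we use Stein's identity $\E\ip Y{m(Y)}=\E\operatorname{div}m(Y)$, as in
\cite{LB06}. Here $m=\E[U\mid Y]$ and
$\operatorname{div}m=\E[|U|^2\mid Y]-|m|^2$, so
\begin{equation}\label{stein}
 2J(W)=\E\ip{U-Y}U .
\end{equation}
The right side equals
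$\E\ip{U-b}U=\alpha+\E\ip{U-b}b\le\alpha+\sqrt{\alpha\beta}$. By
(\ref{budget}), $\alpha\le2d$ and $\beta\le2\sqrt{dk}$. Therefore
$J(W)\le d+d^{3/4}k^{1/4}$.

\subsection{Lower Bound for the Gaussian Problem}

We first treat the weight $\frac12$. We place random points on a sphere.
Their mixture is almost indistinguishable from the truth at a radius of
order $k^{1/4}$, and is exposed when the radius grows by a constant.

Let $r=k^{1/4}/10$ and $P=\lceil e^{(r+10)^2/2}\rceil$. Draw $v_1,\dots,v_P$
independently and uniformly from $\{\pm k^{-1/2}\}^k$. For $\rho>0$ put
\begin{gather*}
 W_\rho=\frac12\delta_0+\frac1{2P}\sum_j\delta_{\rho v_j},\qquad
 \ell_\rho=\frac1P\sum_je^{\rho\ip{v_j}Y-\rho^2/2},\\
 H(\rho)=-\E_Y\ln\frac{1+\ell_\rho}2 .
\end{gather*}
Differentiating and using (\ref{stein}) gives
\begin{equation}\label{deriv}
 \rho H'(\rho)=2J(W_\rho)\le2G(\ln2,k).
\end{equation}

Take $\rho=r$, and let $\bar\ell$ be the mean of $\ell_r$ over the $v_j$.
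Then $\E\bar\ell=1$ and $\E\bar\ell^2=\cosh(r^2/k)^k\le e^{1/20000}$, so
$\E|\bar\ell-1|<0.008$. The terms with $\ip{v_j}Y>r+3$ contribute
$\Pr[\mathcal N(0,1)>3]<0.002$ to the mean of $\ell_r$, and equally to that
of $\bar\ell$. Set these terms to zero. The resulting terms are independent
given $Y$, have mean at most one, and are at most
$e^{r^2/2+3r}\le e^{-50}P$. Their average thus has expected conditional
variance at most $e^{-50}$. Altogether $\E|\ell_r-1|<0.02$, and we fix
vectors $v_j$ for which this holds. Since $-\ln\frac{1+z}2\le|z-1|$ for
$z\ge0$, we get $H(r)<0.02$.

Now take $\rho=r+16$. The event $\max_j\ip{v_j}y>r+13$ has probability below
$e^{-34}$ under $\mathcal N(0,I)$, by the union bound. It has probability
above $0.998$ under each $\mathcal N(\rho v_j,I)$. The quantity $H(\rho)$ is
the relative entropy of $\mathcal N(0,I)$ from the mixture with weights
$W_\rho$. So Pinsker's inequality gives $H(r+16)\ge2\cdot0.49^2>0.48$.

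Integrating (\ref{deriv}) from $r$ to $r+16$ yields
$0.46\le32\,G(\ln2,k)/r$. Hence
\begin{equation}\label{half}
 G(\ln2,k)\ge k^{1/4}/700\qquad\text{for all }k\ge1 .
\end{equation}

Let $1\le d\le k$ and $j=\lfloor d\rfloor$. Take a product of $j$ measures
for the weight $\frac12$, each on its own block of $\lfloor k/j\rfloor$
coordinates. It has mass at least $2^{-j}\ge e^{-d}$ at $0$, and $J$ adds
over blocks. By (\ref{half}),
$G(d,k)\ge j\lfloor k/j\rfloor^{1/4}/700\ge c\,d^{3/4}k^{1/4}$.

Let $d>k$. Take $W=e^{-d}\delta_0+(1-e^{-d})\delta_u$ with $|u|^2=d$. When
$\ip uY\ge0$, the posterior odds of $u$ are at least $2\sinh(d/2)\ge1$. So
$J(W)\ge d/16$.

In each case we have matched the larger of the two terms. This completes the
proof of Theorem~\ref{thFourth}. \qed

\section{Error Bounds}\label{secErr}

\subsection{Errors and Losses at a Single Step}

We return to memoryless sources. As in \cite{Hut01}, the scheme $\Theta_\xi$
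predicts a symbol of highest $\xi$-probability. For a loss with values in
$[0,1]$ and finitely many actions, $\Lambda_\xi$ takes an action of least
$\xi$-expected loss. The \emph{excess} of a scheme is its expected loss on
$x_{n+1}$ minus that of the informed scheme based on $\mu$. Ties may be
broken in any way, and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}[Error and loss bounds]\label{thErr}
Let $n\ge1$ and $d\ge1$.
\begin{itemize}
\item[(i)] On every finite or countable alphabet,
$\E\|\xi(\cdot|x_{1:n})-\mu\|^2\le16d/n$, and the excess error probability
of $\Theta_\xi$ is at most $6\sqrt{d/n}$.
\item[(ii)] The excess loss of $\Lambda_\xi$ is at most
$(6d\sqrt N/n)^{1/2}$. For some class and loss it is at least
$c\min\{1,\sqrt N/n\}$.
\end{itemize}
\end{theorem}

The two criteria for which \cite{Hut01} states its theorems thus stay free
of the alphabet at every step, although the relative entropy used to bound
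them does not. General losses behave like the relative entropy: for fixed
$d$, their worst-case excess tends to zero if and only if
$n/\sqrt N\to\infty$.

\subsection{Proof of Theorem \ref{thErr}}

Part (i) is a standard change of measure, as in \cite{Zha06}. Let $\hat\mu$
be the empirical distribution of $x_{1:n}$, and draw $\nu$ from the
posterior. The law of $(\nu,x_{1:n})$ has relative entropy $H_n\le d$ from
the law $w_\nu\nu(x_{1:n})$.

Under the latter law and given $\nu$, the distance $\|\hat\mu-\nu\|$ has
mean at most $n^{-1/2}$. Changing one symbol changes it by at most
$\sqrt2/n$. By McDiarmid's inequality,
$X=n(\|\hat\mu-\nu\|-n^{-1/2})_+^2$ exceeds $z$ with probability at most
$e^{-z}$. So $e^{X/2}$ has mean at most $2$ under that law.

The Donsker--Varadhan inequality now gives $\E X\le2d+2\ln2\le4d$ under the
true law. Also $\E\|\hat\mu-\mu\|^2\le1/n$. Hence
\[
 \big(\E\|\nu-\mu\|^2\big)^{1/2}\le\frac{2+2\sqrt d}{\sqrt n}\le4\sqrt{d/n}.
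\]
The first claim follows because $\xi(\cdot|x_{1:n})$ is the posterior mean
of $\nu$. The second follows because, given the data, the excess error is at
most $\sqrt2\,\|\xi(\cdot|x_{1:n})-\mu\|$.

For (ii), the excess loss given the data is at most
$\sum_x|\xi(x|x_{1:n})-\mu(x)|$. Its mean is at most $\sqrt{2h_n}$ by
Pinsker's inequality, and Theorem~\ref{thSqrt} gives the upper bound.

For the lower bound take the classes from the proof of
Theorem~\ref{thSqrt}. Let the actions be the sets $S\subseteq\A$, with loss
$\frac12(1+\one[x\in S]-0.9\mu(S))$. The empty set is optimal under $\mu$,
and $S$ has excess $\mu(S)/20$. Since $p<0.65$, the action $S^*$ has
$\xi$-expected loss at most $\frac12-\mu(S^*)/8$. Any action $S$ has
$\xi$-expected loss at least $\frac12-0.45\mu(S)$. So the chosen action has
$\mu(S)\ge\mu(S^*)/4$, and the excess is at least $\eta/80$. \qed

\section{Generalizations}\label{secOut}

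\subsection{Infinite Alphabet}

On a countable alphabet, $N$ can be replaced by the size of the observed
vocabulary. Let $\mu$ be memoryless. Let $K_n$ be the expected number of
distinct symbols in $x_{1:n}$, and let $\gamma_n$ be the probability that
$x_{n+1}$ is one of them. Then $K_n=o(n)$, and $\gamma_n$ increases to one.

\begin{theorem}[Countable alphabet]\label{thInf}
Let $n\ge1$ and $d\ge1$.
\begin{itemize}
\item[(i)] For every $\mu$, $\;h_n^*(\mu,d)\le10\,d\sqrt{K_n}/(\gamma_nn)$.
In particular $h_n^*=o(n^{-1/2})$.
\item[(ii)] Let $\mu(x)\asymp x^{-\alpha}$ on $\{1,2,\dots\}$ with
$\alpha>1$, and put $r_n=n^{1/(2\alpha)-1}$. Then
$h_n^*(\mu,d)\asymp d\,r_n$, with constants depending only on $\mu$.
\item[(iii)] For such a $\mu$ and any $\varepsilon_n\to0$, there is one
countable class with $w_\mu\ge\frac12$ and $h_n\ge\varepsilon_nr_n$ for
infinitely many $n$.
\end{itemize}
\end{theorem}

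Part (iii) has no analogue under the assumptions of Theorem~\ref{thFourth}.
There the rescaled weights of a fixed class converge vaguely to
$w_\mu\delta_0$, so (\ref{limit}) gives $h_n=o(1/n)$. On an infinite
alphabet even a fixed class can be slower than $1/n$ by a power of $n$.

\begin{proof}
(i) We now repeat mainly the frequent symbols. Put $g(x)=1-(1-\mu(x))^n$,
$K=K_n=\sum_xg(x)\ge1$ and $\gamma=\gamma_n=\E g(x_1)$. Since
$n\mu(x)(1-\mu(x))^n\le g(x)$, we have
\[
 \Var g(x_1)\le\E(1-g(x_1))\le K/n .
\]
The variables $Z=Z_g/\gamma$ and $Z'=\sum_{i\le n}g(x_i)/(\gamma n)$ have
mean one. Using (\ref{var}), their variances are at most $6K/(\gamma n)^2$
and $K/(\gamma n)^2$.

Put $\varepsilon=1/(2\sqrt K)$. Delete each $x_i$ independently with
probability $\varepsilon g(x_i)$, and let $T'$ count the remaining symbols.
Two applications of Lemma~\ref{lemF}(b) give
\[
 \sum_{i=1}^ng(x_i)\big[F(T_n+e_{x_i})-F(T_n)\big]
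 \ge\sum_{i=1}^ng(x_i)s(x_i)
 \ge\frac{F(T_n)-\E[F(T')\mid x_{1:n}]}\varepsilon .
\]
Given their positions, the remaining symbols are independent with law
$\mu'=\mu\cdot(1-\varepsilon g)/(1-\varepsilon\gamma)$. Their law has
nonnegative relative entropy from $\xi$. Bounding $\KL$ by $\chi^2$, we get
\[
 \E F(T')\le n\KL(\mu'\|\mu)
 \le\frac{n\varepsilon^2\Var g(x_1)}{(1-\varepsilon\gamma)^2}\le1 .
\]
Taking expectations and using (\ref{dup}),
\[
 \E[F(T_{n+1})Z]-\E[F(T_n)Z']\ge-\frac{2(d+1)\sqrt K}{\gamma n}.
\]
Lemma~\ref{lemF}(a) removes the factors $Z$ and $Z'$ and leaves
\[
 h_n\le\Big[2(d+1)+(1+d/2)(1+\sqrt6)\Big]\frac{\sqrt K}{\gamma n}
 \le\frac{10d\sqrt K}{\gamma n}.
\]

(ii) Here $K_n\asymp n^{1/\alpha}$, so (i) gives the upper bound. Let $B$ be
a finite set carrying at least half the mass of $\{x:\mu(x)\le1/(2n)\}$ and
contained in it. Then $n\mu(B)\asymp n^{1/\alpha}$, so $\eta\asymp r_n$ in
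Lemma~\ref{lemLow}. The lower bound follows as in Theorem~\ref{thSqrt}.

(iii) Let $\sigma_n$ be the mixture just used. For $w\in[\frac12,1]$ and
$b\le\frac12$ we have $1-p\ge b/4$. So $\xi\propto w\mu+b\sigma_n$ has
$h_n\ge cb^2r_n$, with $c$ depending on $\mu$. Take
\[
 \xi=\Big(1-\sum_jb_j\Big)\mu+\sum_jb_j\sigma_{n_j},\qquad
 \sum_jb_j\le\tfrac12,
\]
choosing $b_1,n_1,b_2,n_2,\dots$ in this order. We bound the effect of the
other blocks on $\E\ln L_n$ for $n=n_j$ and $n=n_j+1$.

Copies of $\mu$ in earlier blocks are absorbed into $w$. The other earlier
sources are finitely many, and each excludes a set of positive mass. Their
contribution $L'$ to $L_n$ has mean at most one, and vanishes except with
exponentially small probability. So their effect is at most
$\E\ln(1+2L')\le\E\sqrt{2L'}\le\sqrt{2\Pr[L'>0]}$. Choose $n_j$ so large
that both this and $\varepsilon_{n_j}r_{n_j}$ are below $cb_j^2r_{n_j}/4$.

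The effect of the later blocks is at most $2\sum_{i>j}b_i$. Keep this below
$cb_j^2r_{n_j}/4$ as well. All these effects are nonnegative, so
$h_{n_j}\ge cb_j^2r_{n_j}/2\ge\varepsilon_{n_j}r_{n_j}$.
\end{proof}

Finally, let $\mu$ be an atomless distribution on a continuous alphabet. Cut
the alphabet into $2n^2$ cells of equal mass and apply Lemma~\ref{lemLow} to
the cells. This gives $h_n^*(\mu,d)\ge cd$ for all $n\ge1$ and $d\ge1$. The
cumulative bound holds on continuous alphabets too, but no uniform speed of
convergence does.

\subsection{Classification and Delayed Prediction}

Let a fixed sequence of contexts $z_1,z_2,\dots$ be supplied as conditions,
and let each source draw the labels independently from distributions
$\nu(\cdot|z_i)$. Suppose the labels of $m\ge1$ earlier occurrences of the
current context have been received. Then (\ref{upper}) holds with $m$ in
place of $n$, whatever the number of contexts.

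Indeed, condition on the labels received in the other contexts. This leaves
a memoryless problem in which $\mu$ has posterior weight $e^{-d'}$. We have
$\E d'\le d$ by Jensen's inequality, and (\ref{upper}) is affine in $d$. Any
fixed schedule of delays or missing labels is covered, since only the labels
received enter the argument.

\subsection{Open Problems}

For sources with memory we have determined only the asymptotic rate. A sharp
bound at every sample size, without mixing assumptions, remains open. So
does the case of hidden states. The bounds in Theorem~\ref{thErr}(ii) locate
the threshold $n\approx\sqrt N$, but do not match beyond it.

\section{Summary}\label{secConc}

The weight of the true source bounds the total relative entropy of a Bayes
mixture independently of the alphabet. The alphabet determines how much of
that total can fall on one prediction. For memoryless sources the worst case
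has order $d\min\{1,\sqrt N/n\}$. For a fixed positive ergodic finite-state
source it settles to order $(d+d^{3/4}k^{1/4})/n$. On countable alphabets
the square root of the observed vocabulary gives an upper bound, which is
attained for power laws. On continuous alphabets there is no uniform rate.

\begin{thebibliography}{99}\small

\bibitem{AGSV20} B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant.
Sample amplification: Increasing dataset size even when learning is
impossible. \emph{Proc.\ ICML}, 2020.

\bibitem{Bal93} K.~Ball. The reverse isoperimetric problem for Gaussian
measure. \emph{Discrete Comput.\ Geom.} 10, 1993.

\bibitem{Bar87} A.~R.~Barron. Are Bayes rules consistent in information?
In \emph{Open Problems in Communication and Computation}. Springer, 1987.

\bibitem{BSW99} A.~Barron, M.~J.~Schervish and L.~Wasserman. The consistency
of posterior distributions in nonparametric problems.
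\emph{Ann.\ Statist.} 27, 1999.

\bibitem{CLMQZ26} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and
N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density
estimation. arXiv:2602.16142, 2026.

\bibitem{DKW18} C.~Daskalakis, G.~Kamath and J.~Wright. Which distribution
distances are sublinearly testable? \emph{Proc.\ SODA}, 2018.

\bibitem{GGV00} S.~Ghosal, J.~K.~Ghosh and A.~W.~van der Vaart. Convergence
rates of posterior distributions. \emph{Ann.\ Statist.} 28, 2000.

\bibitem{GK11} P.~D.~Gr\"unwald and W.~Kot{\l}owski. Bounds on individual
risk for log-loss predictors. Open problem, \emph{Proc.\ COLT}, 2011.

\bibitem{HV93} T.~S.~Han and S.~Verd\'u. Approximation theory of output
statistics. \emph{IEEE Trans.\ Inform.\ Theory} 39, 1993.

\bibitem{HZC23} D.~van der Hoeven, N.~Zhivotovskiy and N.~Cesa-Bianchi.
High-probability risk bounds via sequential predictors.
arXiv:2308.07588, 2023.

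\bibitem{Hut01} M.~Hutter. Convergence and error bounds for universal
prediction of nonbinary sequences. Technical Report IDSIA-07-01,
arXiv:cs/0106036, 2001.

\bibitem{Hut07} M.~Hutter. On universal prediction and Bayesian
confirmation. \emph{Theoret.\ Comput.\ Sci.} 384, 2007.

\bibitem{LB06} G.~Leung and A.~R.~Barron. Information theory and mixing
least-squares regressions. \emph{IEEE Trans.\ Inform.\ Theory} 52, 2006.

\bibitem{Naz03} F.~Nazarov. On the maximal perimeter of a convex set in
$\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects
of Functional Analysis}, Lecture Notes in Math.\ 1807. Springer, 2003.

\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given
very sparsely sampled discrete data.
\emph{IEEE Trans.\ Inform.\ Theory} 54, 2008.

\bibitem{Sch65} L.~Schwartz. On Bayes procedures.
\emph{Z.\ Wahrscheinlichkeitstheorie verw.\ Gebiete} 4, 1965.

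\bibitem{Sol78} R.~J.~Solomonoff. Complexity-based induction systems:
Comparisons and convergence theorems.
\emph{IEEE Trans.\ Inform.\ Theory} 24, 1978.

\bibitem{Zha06} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis
of minimum information complexity density estimation.
\emph{Ann.\ Statist.} 34, 2006.

\end{thebibliography}
\end{document}
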